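# Nonparametric Multiple Change Point Detection without Smoothing the Periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Chen (2019) segment a non-stationary time series by maximizing a Kullback-Leibler divergence between normalized spectral densities, which they estimate by smoothed periodograms. This article shows that the smoothing can be dropped. With the raw periodogram, and with no minimal segment length, the criterion locates fixed changes with error $O_p(1)$. When the spectra depend on the sample size $N$ and the jumps have $L^2$ size $\delta$, the error is of order $\min(N,\delta^{-4})$, uniformly over Gaussian models whose spectra may oscillate on the scale $1/N$. We prove that this rate is minimax. The smallest order of penalty for estimating the number of change points is $\sqrt N$. In contrast, smoothing with any bandwidth proportional to $N$ makes the method inconsistent.

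## 1 Introduction

A long time series can often be described as a succession of stationary pieces. When no parametric model is available, the pieces are naturally compared through their spectral densities. The periodogram does not estimate a spectral density consistently, so it is usually smoothed first. This requires a bandwidth, and it discards every feature of the spectrum that is narrower than the window.

Let $X_1,\ldots,X_N$ be stationary between unknown change points $0=\tau_0^0<\tau_1^0<\cdots<\tau_{K+1}^0=N$. In the time domain, Davis, Lee and Rodriguez-Yam (2006) fit piecewise autoregressions, and Ng et al. (2026) fit time-varying ones. Mosaferi, Safikhani and Bai (2025) locate one spectral change of size $\delta$ with error $O_p(\delta^{-2})$. They assume geometric mixing and a good autoregressive approximation of order $o(N^{1/4})$. In the frequency domain, Lavielle and Ludeña (2000) use a parametric Whittle contrast, and Casini and Perron (2021) use smoothed local periodograms with differentiable transfer functions. Picard (1985), Giraitis and Leipus (1992), and Preuß, Puchstein and Dette (2015) integrate the periodogram, so their methods respond to changes in the spectral distribution function.

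Guan and Chen (2019) treat the normalized spectrum as a probability density and maximize its Kullback-Leibler (K-L) divergence from a baseline. Their consistency theorem uses a Bartlett bandwidth $N^\alpha$ with $1/4\le\alpha<1/2$, Lipschitz spectra, and a minimal segment length proportional to $N$. They smooth because the periodogram is inconsistent, yet their simulations are almost insensitive to the bandwidth. We ask whether their criterion needs to be smoothed at all.

It does not, and the raw criterion is optimal in a problem that the results above do not cover. It attains the minimax localization rate $\min(N,\delta^{-4})$ over spectra with a number of free parameters proportional to $N$. This class contains changes that move the spectral distribution function by only $O(1/N)$. To our knowledge, neither the upper nor the lower localization bound was known.

Several ingredients have precedents. Coifman and Wickerhauser (1992) use the entropy of raw transform coefficients as a segmentation cost. Nonlinear functionals of the periodogram of one stationary stretch are studied by Janas and von Sachs (1995), Faÿ, Moulines and Soulier (2002), and Faÿ (2008), largely through Edgeworth expansions. We need instead the increments of such a functional as the stretch moves across change points, and we obtain them without any smoothness of the innovation law. Our lower bound starts from the random-sign method (Ingster and Suslina 2003), applied to covariance testing by Cai and Ma (2013) and Butucea and Zgheib (2016). The detection threshold $N^{-1/4}$ is what that literature would lead one to expect. An entropy argument converts the testing bound into a localization bound.

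Section 2 defines the criterion and Section 3 states the theorems. Section 4 concerns computation, Section 5 describes the least favorable spectra, and Section 6 concludes. The proofs are in the Appendix.

## 2 Model and Methodology

On the $k$th *regime* $(\tau_{k-1}^0,\tau_k^0]$, of length $N_k$, let
$$X_t=\sum_{j=-\infty}^{\infty}a_j(k)\,\xi_{t-j}(k),$$
where $\{\xi_t(k)\}_t$ is i.i.d. with mean 0 and variance 1. The innovations are *separate* if the $K+1$ sequences are independent, as in Davis et al. (2006). They are *common* if the sequences coincide, as in Guan and Chen (2019). The filters need not be causal or invertible.

An integral sign without a differential means $(2\pi)^{-1}\int_{-\pi}^{\pi}\cdot\,d\lambda$. The $L^2$ norm $\|\cdot\|$ and convolutions refer to this measure. The $k$th spectral density is
$$f_k(\lambda)=\Big|\sum_ja_j(k)e^{ij\lambda}\Big|^2=\sum_j\gamma_k(j)e^{ij\lambda}.$$
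For $v\ge0$ put
$$st(v)=v\Big/\!\int v,\qquad \operatorname{Ent}(v)=\int v\log st(v),\qquad \operatorname{Ent}(0)=0.$$
For an interval $I$ of integers and a partition $\tau$ with cuts $0=\tau_0<\tau_1<\cdots<\tau_{L+1}=N$, define
$$D_I(\lambda)=\sum_{t\in I}X_te^{it\lambda},\qquad H(I)=\operatorname{Ent}(|D_I|^2),\qquad R(\tau)=\sum_{l=1}^{L+1}H\big((\tau_{l-1},\tau_l]\big).$$

Let $F_m(\lambda)=\sum_j(1-|j|/m)_+e^{ij\lambda}$ be the Fejér kernel. Define $H_m$ and $R_m$ by replacing $|D_I|^2$ with $F_m*|D_I|^2$. Up to a factor $2\pi$, $R_m$ is the objective function of Guan and Chen with the white noise baseline and Bartlett bandwidth $m$. Thus $R$ is the case $m=\infty$.

When $K$ is known, $\hat\tau$ is any maximizer of $R$ over all partitions with $K$ cuts. It has no tuning parameter. Otherwise, $\hat K$ minimizes
$$BIC_L=-\max_{\tau_1,\ldots,\tau_L}R(\tau)+LC_N,\qquad 0\le L\le K_{\max}.$$

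The motivation is as follows. A periodogram ordinate behaves like $f\mathcal E$ with $\mathcal E$ standard exponential, and
$$E[f\mathcal E\log(f\mathcal E)]=f\log f+c_*f,\qquad c_*=E[\mathcal E\log\mathcal E]\approx0.423.$$
So $H(I)$ has a bias of order $|I|$. However, the bias is proportional to the energy in $I$, and the total energy does not depend on the partition. Lemma 2 shows that the biases cancel up to $O(1)$. Lemma 4 shows that moving a cut by $h$ observations adds noise of order only $\sqrt h$.

## 3 Asymptotic Theory

The model may depend on $N$. The constant $B\ge1$ and the sequence $\bar a$ below do not.

- **A1:** $K\le K_{\max}\le B$, and $N_k\ge N/B$ for all $k$.
- **A2:** $1/B\le f_k\le B$ almost everywhere, for all $k$.
- **A3:** One of the following holds.
  - (a) The innovations are separate and Gaussian.
  - (b) They are separate, $E\xi_t(k)^{24}\le B$, and $\sum_j|a_j(k)|\le B$.
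  - (c) They are common, $E\xi_t^{24}\le B$, and $|a_j(k)|\le\bar a_j$ with $\sum_j\bar a_j<\infty$.

The assumptions of Guan and Chen imply A1, A2 and A3(c). Discrete innovations are allowed.

For a function $y$ with Fourier coefficients $\hat y_j$, let
$$[y]_n^2=\sum_j|\hat y_j|^2\min(1,|j|/n)=\frac1{4\pi}\int_{-\pi}^{\pi}F_n(\nu)\,\|y(\cdot+\nu)-y\|^2\,d\nu. \tag{1}$$
We use the quantities
$$\delta=\min_{1\le k\le K}\|st(f_{k+1})-st(f_k)\|,\qquad \beta=\max_k\,[f_k]_N.$$
Here $\delta$ is the smallest jump, and $\beta$ measures the part of the spectra that $N$ observations cannot resolve.

Dependence between regimes is measured by a function $\rho$. In cases (a) and (b), $\rho=0$. In case (c),
$$\rho(x)=\sum_{j\ge1}g(j)\min(1,j/x),\qquad g(j)=\sum_l\bar a_l\bar a_{l+j},$$
which decreases to 0 as $x\to\infty$. In the next two theorems, $c_0>0$ and $C$ depend only on $B$ and $\bar a$.

**Theorem 1.** *Assume A1–A3, with $K\ge1$ known and $\delta>0$. For every $x\ge1$ such that $\beta^2+\rho(x)\le c_0\delta^2$,*
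$$P\Big(\max_k|\hat\tau_k-\tau_k^0|\ge x\Big)\le\frac{C}{(x\delta^4)^2}.$$

For fixed filters, $\beta\to0$ by dominated convergence. Hence $\hat\tau_k-\tau_k^0=O_p(1)$, and in case (a) the spectra need not even be continuous.

For varying filters, suppose $N\delta^2\to\infty$. The condition on $\beta$ then holds if each $f_k$ is a fixed Lipschitz function plus an arbitrary trigonometric polynomial of norm $O(\delta)$ and degree at most $\eta N$, for a small constant $\eta$.

**Theorem 2.** *(i) Assume A1–A3 and $N\{\beta^2+\rho(N)\}\le c_0C_N$. If $K\ge1$, assume also $C_N\le c_0N\delta^2$. Then $P(\hat K\ne K)\le CN^2/C_N^4$.*

*(ii) If $C_N=o(\sqrt N)$ and $K_{\max}\ge1$, then $\liminf P(\hat K\ge1)>0$ for standard Gaussian white noise.*

For fixed filters with $\sum_j|j|^{1/2}|a_j(k)|<\infty$, we have $N\beta^2=O(1)$ and $N\rho(N)=O(\sqrt N)$. Every penalty with $\sqrt N\ll C_N\ll N$ is then consistent. By comparison, the theorem of Guan and Chen requires a power of $N$ above $3/4$.

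For the lower bound, let $\mathcal G_N(\delta,\epsilon)$ be the set of models that have $K=1$, jump $\delta$ and $\beta^2\le\epsilon\delta^2$, and that satisfy A1, A2 and A3(a) with $B=4$.

**Theorem 3.** *For each $\epsilon>0$ there is $c>0$ such that, for $N\ge1/c$ and $0<\delta\le1/2$,*
$$\inf_{\tilde\tau}\ \sup_{\mathcal G_N(\delta,\epsilon)}P\Big(|\tilde\tau-\tau_1^0|\ge\tfrac1{16}\min(N,\delta^{-4})\Big)\ge c,$$
*where the infimum is over all estimators. If $N\delta^4\to0$, then for every test of standard Gaussian white noise against $\mathcal G_N(\delta,\epsilon)$, the type I error and the maximal type II error sum to at least $1-o(1)$.*

For small $\epsilon$, Theorems 1 and 3 show that the minimax value of $E|\tilde\tau-\tau_1^0|$ has exact order $\min(N,\delta^{-4})$. The estimator $\hat\tau$ attains it without knowing $\delta$. Theorem 2(i), with $C_N=c_0N\delta^2$, shows that the detection threshold $\delta\asymp N^{-1/4}$ is attained too.

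One might expect every bandwidth between $N^\alpha$ and $\infty$ to work as well. This is false.

**Theorem 4.** *Let $m/N\to b\in(0,\infty)$. There are $\kappa\in(0,1/2]$ and a Gaussian model, changing at $\lfloor\kappa N\rfloor$ from white noise to a fixed invertible MA(1) process, for which the maximizer of $R_m$ over single cuts, divided by $N$, does not converge in probability to $\kappa$. This remains true if segments must have length at least $\kappa N/3$.*

## 4 Algorithm

Since $R$ is additive over segments, dynamic programming applies. Let $M_L(t)$ be the best value for $X_1,\ldots,X_t$ with $L$ cuts. Then
$$M_0(t)=H((0,t]),\qquad M_L(t)=\max_{L\le u<t}\{M_{L-1}(u)+H((u,t])\}.$$
This requires $O(N^2)$ values of $H$ and $O(K_{\max}N^2)$ further operations. The proofs of Theorems 1 and 2 tolerate an $O(1)$ error in each $H(I)$, so any quadrature with bounded absolute error may be used.

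## 5 Case Study: A Change That Smoothing Erases

Divide $[0,\pi]$ into $2\ell$ equal arcs, where $\ell=\lfloor\eta N\rfloor\ge1$. Let $\Delta_j$ equal $1$ on arc $2j-1$, $-1$ on arc $2j$, and $0$ on the other arcs, and extend it evenly. For $0<\delta\le1/2$ and $\sigma\in\{-1,1\}^\ell$, put
$$f_\sigma=1+\delta\sum_{j=1}^{\ell}\sigma_j\Delta_j. \tag{2}$$
Then $\int f_\sigma=1$, $\|f_\sigma-1\|=\delta$ and $1/2\le f_\sigma\le3/2$. As $f_\sigma$ has at most $4\ell$ jumps,
$$\|f_\sigma(\cdot+\nu)-f_\sigma\|^2\le C\delta^2\min(1,\ell|\nu|)\le C\delta^2(\ell|\nu|)^{1/2}.$$
By (1) and $F_N(\nu)\le\min\{N,\pi^2/(N\nu^2)\}$, we get $[f_\sigma]_N^2\le C\sqrt\eta\,\delta^2$. Choose $\eta=\eta(\epsilon)$ small. Then white noise followed by an independent Gaussian regime with spectrum $f_\sigma$ belongs to $\mathcal G_N(\delta,\epsilon)$, provided the change lies in $[N/4,3N/4]$.

The primitive of $f_\sigma-1$ is $O(\delta/N)$, far below the sampling error $N^{-1/2}$ of the integrated periodogram. Parseval's identity applied to this primitive also gives $\|F_m*f_\sigma-1\|=O(\delta m/N)$. So every bandwidth $m=o(N)$ removes all but a vanishing fraction of the jump. For fixed $\delta$ and small $\eta$, the raw criterion still locates the change to within $O_p(1)$ observations.

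## 6 Conclusion

The K-L segmentation criterion does not need a consistent spectral estimate. Without smoothing, it has bounded error for fixed changes and is minimax over rough spectra. We do not claim optimality for small changes between smooth spectra, where the rate $\delta^{-2}$ is available. Our results concern the white noise baseline, and we have not studied finite-sample performance numerically.

## APPENDIX A. Proofs

Lemmas 1–5 assume A1–A3. Their constants $c,C>0$ depend only on $B$ and $\bar a$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and set $p=9/2$. We identify $\mathbb C$ with $\mathbb R^2$, with $\omega\cdot z=\operatorname{Re}(\bar\omega z)$, and put $\langle z\rangle=(1+|z|^2)^{1/2}$.

For an interval $I$ of length $n$, let
$$v_I=E|D_I|^2,\qquad S_I=\sum_{t\in I}X_t^2=\int|D_I|^2,\qquad \mu_I=ES_I\in[n/B,Bn].$$
The *pieces* of $I$ are its nonempty intersections with the regimes.

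**Covariances.** List all innovations as one independent sequence $\xi_1,\xi_2,\ldots$, so that $X_t=\sum_sA_{ts}\xi_s$. Write $\Sigma=AA^\top=\Sigma^\circ+\Gamma$, where $\Sigma^\circ$ consists of the diagonal blocks of the regimes. By A2 the eigenvalues of $\Sigma^\circ$ lie in $[1/B,B]$, and so $\|\Sigma\|_{op}\le B(K+1)$.

In cases (a) and (b), $\Gamma=0$. In case (c), $|\Gamma_{tu}|\le g(|t-u|)$. For disjoint intervals $Q,Q'$, at most $\min(j,|Q|,|Q'|)$ pairs in $Q\times Q'$ are at distance $j$. Hence
$$\sum_{t,u\in I}|\Gamma_{tu}|\le Cx\rho(x)\quad\text{if at most one piece of $I$ is longer than }x. \tag{3}$$

**Weights and moments.** Put $w_s(I)=\sum_{t\in I}|A_{ts}|$ and $\bar w=\sup_sw_s((0,N])$. We may assume that
$$\bar w\le C,\qquad \bar w^2\sum_sw_s(I)^2\le C|I|\quad\text{for all }I. \tag{4}$$
In cases (b) and (c) this follows from summability, since $\sum_sw_s(I)\le C|I|$. In case (a), replace each $\xi_s$ by a normalized sum of $r$ independent standard normals. This preserves the law of the data and the finite sums $\sum_sw_s(I)^2$, and it divides $\bar w$ by $\sqrt r$. A large $r$ gives (4).

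Whittle's (1960) inequalities state that $\|\sum_sy_s\xi_s\|_{24}\le C|y|$, and that a centered quadratic form in the $\xi_s$ has $L^{12}$ norm at most $C$ times the Frobenius norm of its matrix. Thus
$$\|D_I(\lambda)\|_{24}\le C\sqrt n,\qquad \|S_I-\mu_I\|_{12}\le C\sqrt n. \tag{5}$$

**Characteristic functions.** Call $\lambda_1,\ldots,\lambda_q$, with $q\le48$, *separated* if the $2q$ points $\pm\lambda_r$ are at mutual distance at least $200\pi/n$ on the circle. For such frequencies and $\omega=(\omega_1,\ldots,\omega_q)\in\mathbb R^{2q}$, write
$$\sum_r\omega_r\cdot D_I(\lambda_r)=\sum_{t\in I}y_tX_t=\sum_sb_s\xi_s,\qquad y_t=\sum_r\omega_r\cdot e^{it\lambda_r}.$$
Both $|y_t|$ and $|b_s|$ are at most $C|\omega|$.

The Gram matrix of the vectors $(e^{\pm it\lambda_r})_{t\in I}$ has diagonal $n$ and other entries of modulus at most $n/200$. Therefore $\sum_ty_t^2\ge n|\omega|^2/4$. By (3), there is a constant $n_0$ such that $V(\omega)=\sum_sb_s^2\asymp n|\omega|^2$ for $n\ge n_0$.

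Let $\chi$ be the joint characteristic function of the $D_I(\lambda_r)$. Expanding each $\log Ee^{ib_s\xi_s}$ gives, for $n\ge n_0$ and $|\omega|\le\epsilon_0$ with $\epsilon_0$ a small constant,
$$\chi(\omega)=e^{-V/2+i\alpha_3+\alpha_4},\qquad \alpha_3\in\mathbb R,\quad|\alpha_3|\le Cn|\omega|^3,\quad|\alpha_4|\le Cn|\omega|^4\le V/4. \tag{6}$$

**Lemma 1.** *Let $U_I=(\int\langle D_I\rangle^{-3/2})^{2/3}$ and $\Lambda(z)=1+|\log(\langle z\rangle^2/n)|$. Then $\|U_I\|_{72}\le Cn^{-1/2}$, and $E\int\Lambda(D_I)^r\le C_r$ for every $r\ge1$.*

**Proof.** The first claim is trivial for $n<n_0$, so let $n\ge n_0$. We use the smoothing device of Esseen (1966). Choose $\Omega\ge0$ on $\mathbb R^2$ with $\Omega\ge1$ on the unit disc, whose Fourier transform is bounded and supported in $|\omega|\le\epsilon_0/7$. A scaled product of two squared sinc functions will do.

For separated frequencies and $x_r\ge1$, Fourier inversion and (6) give
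$$P\big(|D_I(\lambda_r)|\le x_r\ \forall r\big)\le E\prod_r\Omega\Big(\frac{D_I(\lambda_r)}{x_r}\Big)\le C\prod_rx_r^2\int_{\mathbb R^{2q}}e^{-cn|\omega|^2}d\omega\le C\prod_r\frac{x_r^2}n.$$
Applying this to the indices with $x_r^2<n$ improves the bound to $C\prod_r\min(1,x_r^2/n)$. Since
$$\langle z\rangle^{-3/2}=\frac32\int_1^\infty 1\{\langle z\rangle\le x\}\,x^{-5/2}dx,$$
we obtain $E\prod_r\langle D_I(\lambda_r)\rangle^{-3/2}\le Cn^{-3q/4}$.

Now $EU_I^{72}$ is an integral over 48 frequencies. In each 48-tuple choose a maximal separated subfamily, of size $q\ge0$, and bound the other factors by 1. Each remaining frequency lies within $200\pi/n$ of $0$, of $\pi$, or of some $\pm\lambda_r$ in the subfamily. So the tuples with a given $q$ have measure at most $Cn^{q-48}$, and
$$EU_I^{72}\le C\sum_{q=0}^{48}n^{q-48-3q/4}\le Cn^{-36}.$$
The second claim follows from $\Lambda(z)^r\le C_r(n^{3/4}\langle z\rangle^{-3/2}+\langle z\rangle^2/n)$. ∎

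**Lemma 2.** *For every interval $I$,*
$$|EH(I)-\operatorname{Ent}(v_I)-c_*\mu_I|\le C,\qquad \int\big|E[D_I\log(|D_I|^2/n)]\big|\le C.$$

**Proof.** Drop the index $I$. Put $\phi_0(z)=|z|^2\log(|z|^2/n)$, $\psi_0(z)=z\log(|z|^2/n)$ and $\theta(S)=S\log(S/n)$. Then
$$H=\int\phi_0(D)-\theta(S),\qquad 0\le\theta(S)-\theta(\mu)-\theta'(\mu)(S-\mu)\le\frac{(S-\mu)^2}\mu. \tag{7}$$
By (5), the last quantity is bounded in $L^6$. In particular $E\theta(S)=\theta(\mu)+O(1)$.

At every $\lambda$, the quantities $E|\phi_0(D)|$, $E|\psi_0(D)|$, $v$ and $|v\log(v/n)|$ are $O(n)$. This settles the case $n<n_0$. It also lets us discard the $\lambda$ that are not separated (with $q=1$), since they have measure $O(1/n)$.

*Part 1: comparison with a Gaussian.* Fix a separated $\lambda$. We use the standard Fourier representation of the thin-plate kernel,
$$\Psi(z):=\int_{\mathbb R^2}\Big\{\cos(\omega\cdot z)-1+\tfrac12(\omega\cdot z)^21_{|\omega|\le1}\Big\}\frac{d\omega}{|\omega|^4}=\frac\pi4|z|^2\log|z|^2+\Psi(1)|z|^2.$$
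It follows by rotating $z$ to the real axis and substituting $\omega\mapsto\omega/|z|$. The integrand and its gradient in $z$ have absolute integrals at most $C\langle z\rangle^4$, so we may differentiate and take expectations under the integral.

Let $G$ be a centered Gaussian vector with the covariance of $D(\lambda)$. The quadratic terms cancel and $ED=0$, so
$$E\phi_0(D)-E\phi_0(G)=\frac4\pi\int_{\mathbb R^2}\frac{\operatorname{Re}\chi-e^{-V/2}}{|\omega|^4}\,d\omega,\qquad E\psi_0(D)=-\frac2\pi\int_{\mathbb R^2}\frac{\omega\operatorname{Im}\chi}{|\omega|^4}\,d\omega.$$
The region $|\omega|>\epsilon_0$ contributes $O(1)$ because $|\chi|\le1$. On $|\omega|\le\epsilon_0$, (6) bounds the two integrands by $C(n+n^2|\omega|^2)e^{-cn|\omega|^2}$ and $Cne^{-cn|\omega|^2}$. Hence both integrals are $O(1)$, which proves the second claim.

*Part 2: the Gaussian mean.* Let $u=ED^2$. The covariance of $G$ has eigenvalues $(v\pm|u|)/2$. In polar coordinates, $|G|^2$ has the law of $v\mathcal EY$, where $Y=1+(|u|/v)\cos\Theta$ and $\Theta$ is uniform and independent of $\mathcal E$. Since $EY=1$ and $0\le E[Y\log Y]\le\operatorname{Var}Y$,
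$$0\le E\phi_0(G)-v\log(v/n)-c_*v\le|u|^2/v\le C|u|^2/n.$$

It remains to show that $\int|u|^2\le Cn$. We have $u=\sum_{t,t'\in I}\Sigma_{tt'}e^{i(t+t')\lambda}$. For $t,t'$ in two given pieces, $\Sigma_{tt'}$ is the $(t-t')$th Fourier coefficient of a cross-spectrum bounded by $B$. Thus $|u(\lambda)|\le C(\Xi*\Xi)(2\lambda)$, where $\Xi(x)=\min(n,\pi/|x|)$ on $[-\pi,\pi]$. Young's inequality gives
$$\|\Xi*\Xi\|\le\Big(\int\Xi^{4/3}\Big)^{3/2}\le C\sqrt n.$$
Integrating in $\lambda$ and using (7) proves the first claim. ∎

**Lemma 3.** *Let $Y$ be a smooth function of $X=(X_1,\ldots,X_N)$ whose derivatives of orders $0,1,2$ grow at most cubically. Write $\partial_s=\partial/\partial\xi_s$. Let $T_s$ be the supremum of $|\partial_s^2Y|$ as $\xi_s$ is replaced by values between $0$ and $\xi_s$. Then*
$$\|Y-EY\|_p\le C\big\||\nabla_XY|\big\|_p+C\Big(\sum_s\|\langle\xi_s\rangle^2T_s\|_p^2\Big)^{1/2}.$$

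**Proof.** Let $z_s$ be $\partial_sY$ evaluated at $\xi_s=0$. Taylor's formula gives
$$Y=Y|_{\xi_s=0}+\xi_sz_s+r_s,\qquad |r_s|\le\xi_s^2T_s,\qquad|z_s-\partial_sY|\le|\xi_s|T_s.$$
Let $E_s$ denote expectation given $\xi_1,\ldots,\xi_s$. Then
$$Y-EY=\sum_s\xi_sE_{s-1}z_s+\sum_s(E_s-E_{s-1})r_s.$$

For martingale differences $d_s$, Burkholder (1973) gives the two bounds
$$\Big\|\sum_sd_s\Big\|_p^2\le C\sum_s\|d_s\|_p^2,\qquad E\Big|\sum_sd_s\Big|^p\le CE\Big(\sum_sE_{s-1}d_s^2\Big)^{p/2}+C\sum_sE|d_s|^p.$$
The first handles the terms $r_s$. Since $\xi_s$ is independent of $E_{s-1}z_s$, the second gives
$$\Big\|\sum_s\xi_sE_{s-1}z_s\Big\|_p\le C\Big\|\Big(\sum_s(E_{s-1}z_s)^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum_sz_s^2\Big)^{1/2}\Big\|_p.$$
The last step is Stein's (1970) inequality, which holds for any filtration, any variables $z_s$ and $1<p<\infty$. Finally, replace $z_s$ by $\partial_sY$ using Minkowski's inequality, and note that $\sum_s(\partial_sY)^2=|A^\top\nabla_XY|^2\le C|\nabla_XY|^2$. ∎

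**Lemma 4.** *Let $\tilde H=H-EH$. If the interval $I'$ is the disjoint union of intervals $I$ and $J$, with $I$ possibly empty, then*
$$\|\tilde H(I')-\tilde H(I)\|_p\le C|J|^{1/2}. \tag{8}$$
*Consequently, for $x\ge1$ and endpoints in $[0,N]$, with $(a,b]$ empty when $a\ge b$,*
$$\Big\|\max_{|a-a_0|,\,|b-b_0|\le x}\big|\tilde H((a,b])-\tilde H((a_0,b_0])\big|\Big\|_p\le C\sqrt x. \tag{9}$$

**Proof.** Put $n=|I|$, $h=|J|$, $D=D_I$ and $D'=D_{I'}$. Assume first that $1\le h\le n$. Then (7) and Lemma 1 hold for $I'$ with this same $n$.

Let $\phi(z)=\langle z\rangle^2\log(\langle z\rangle^2/n)$. We have
$$\nabla\phi=2z\Big(1+\log\frac{\langle z\rangle^2}n\Big),\qquad\nabla^2\phi=2\Big(1+\log\frac{\langle z\rangle^2}n\Big)\mathrm{Id}+\frac{4zz^\top}{\langle z\rangle^2}.$$
Hence
$$|\phi-\phi_0|\le\Lambda,\qquad|\nabla\phi-2z-2\psi_0|\le2,\qquad|\nabla^2\phi|\le C\Lambda,\qquad|\nabla^3\phi|\le C\langle z\rangle^{-1}.$$
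Using $0\le\log(\langle z'\rangle/\langle z\rangle)\le|z'-z|/\langle z\rangle$ for $|z|\le|z'|$, we also get
$$\begin{aligned}|\nabla\phi(z')-\nabla\phi(z)|&\le C|z'-z|\{\Lambda(z)+\Lambda(z')\},\\|\nabla^2\phi(z')-\nabla^2\phi(z)|&\le C|z'-z|\{\langle z\rangle^{-1}+\langle z'\rangle^{-1}\}.\end{aligned} \tag{10}$$

For any interval $Q$, $|\partial_sD_Q|\le w_s(Q)\le C$. So moving $\xi_s$ towards 0 multiplies each of $\langle D_Q\rangle$, $\langle D_Q\rangle^{-1}$ and $\Lambda(D_Q)$ by at most $C\langle\xi_s\rangle$.

*Part 1: one Fourier coefficient.* For an integer $t$, let $\zeta_t=\int\nabla\phi(D)\cdot e^{it\lambda}$. We show that $\|\zeta_t\|_p\le C$. The second claim of Lemma 2 gives $|E\zeta_t|\le C$. For $u\in I$,
$$\partial\zeta_t/\partial X_u=\int\big(\nabla^2\phi(D)e^{it\lambda}\big)\cdot e^{iu\lambda},$$
and the other derivatives vanish. Bessel's inequality gives $|\nabla_X\zeta_t|\le C\|\Lambda(D)\|$, which is bounded in $L^p$ by Lemma 1.

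The bound on $\nabla^3\phi$ gives $T_s\le C\langle\xi_s\rangle\bar w\,w_s(I)U_I$. By Hölder's inequality, Lemma 1 and (4),
$$\sum_s\|\langle\xi_s\rangle^2T_s\|_p^2\le Cn^{-1}\bar w^2\sum_sw_s(I)^2\le C.$$
Lemma 3 now proves the claim.

*Part 2: the main term.* Let $Y=\int\{\phi(D')-\phi(D)\}$. For $t\in I'$,
$$\partial Y/\partial X_t=\int\{\nabla\phi(D')-\nabla\phi(D)\}\cdot e^{it\lambda}+\zeta_t1_{t\in J}.$$
By Bessel's inequality and (10),
$$|\nabla_XY|\le C\big\||D_J|\{\Lambda(D)+\Lambda(D')\}\big\|+\Big(\sum_{t\in J}\zeta_t^2\Big)^{1/2}.$$
This has $L^p$ norm at most $C\sqrt h$, by (5), Lemma 1 and Part 1. Next,
$$|\partial_s^2Y|\le\bar w\,w_s(I')\int|\nabla^2\phi(D')-\nabla^2\phi(D)|+2\bar w\,w_s(J)\int|\nabla^2\phi(D)|.$$
By (10) and Hölder's inequality in $\lambda$,
$$T_s\le C\langle\xi_s\rangle^2\bar w\Big\{w_s(I')\Big(\int\langle D_J\rangle^3\Big)^{1/3}(U_I+U_{I'})+w_s(J)\int\Lambda(D)\Big\}.$$
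Since $\frac4{24}+\frac1{24}+\frac1{72}=\frac1p$, Hölder's inequality gives
$$\|\langle\xi_s\rangle^2T_s\|_p\le C\bar w\{w_s(I')\sqrt{h/n}+w_s(J)\}.$$
By (4), the squares sum to at most $Ch$. Lemma 3 yields $\|Y-EY\|_p\le C\sqrt h$. Replacing $\phi$ by $\phi_0$ costs $O(1)$ in $L^p$, by Lemma 1.

*Part 3: the normalization.* By (7), up to a nonrandom term and a term bounded in $L^p$, the difference $\theta(S_{I'})-\theta(S_I)$ equals
$$\theta'(\mu_{I'})(S_J-\mu_J)+\{\theta'(\mu_{I'})-\theta'(\mu_I)\}(S_I-\mu_I).$$
The coefficients are $O(1)$ and $O(h/n)$. By (5) the $L^p$ norm is at most $C\sqrt h$. This proves (8) for $h\le n$.

*Part 4: long increments and maxima.* Let $h>n$. As $H$ vanishes on empty and one-point intervals, we may assume $n\ge1$. Attach $J$ in blocks of lengths $n,2n,4n,\ldots$, the last possibly shorter. Summing the resulting bounds gives (8).

For (9), chain through nested dyadic grids in the pair $(a,b)$, moving one endpoint at a time. Level $j$ has at most $C4^j$ links, each of length at most $Cx2^{-j}$. By (8) the total is at most $C\sum_j4^{j/p}(x2^{-j})^{1/2}$, which is $O(\sqrt x)$ because $p>4$. ∎

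For a partition $\tau$ with $L\le B$ cuts, put
$$\bar R(\tau)=\sum_l\operatorname{Ent}(v_{(\tau_{l-1},\tau_l]}),\qquad d(\tau)=\max_{1\le k\le K}\ \min_{0\le l\le L+1}|\tau_k^0-\tau_l|.$$
When $K=0$, both $d$ and $\delta^2d$ are read as 0. When $L=K\ge1$, put $h(\tau)=\max_k|\tau_k-\tau_k^0|$.

If $d<N/(2B)$, the true change points have distinct nearest cuts, none equal to $0$ or $N$. In that case $L\ge K$, and $h=d$ if $L=K$.

**Lemma 5.** *(i) $\bar R(\tau^0)-\bar R(\tau)\ge c\delta^2d-CN\{\beta^2+\rho(N)\}$.*

*(ii) If $L=K$ and $h\ge1$, then $\bar R(\tau^0)-\bar R(\tau)\ge h\{c\delta^2-C\beta^2-C\rho(h)\}$.*

**Proof.** On compact subsets of $(0,\infty)$ we have $y\log(y/y')-y+y'\asymp(y-y')^2$. So if $st(v)$ and $st(v')$ take values in $[c,C]$,
$$\operatorname{Ent}(v)-\int v\log st(v')\asymp\Big(\int v\Big)\|st(v)-st(v')\|^2. \tag{11}$$

*Part 1: one regime.* Let $f=f_k$ and $f^{(n)}=F_n*f$, so that $1/B\le f^{(n)}\le B$ and $\int f^{(n)}=\int f$. An interval $Q$ of length $n$ inside the regime has $v_Q=nf^{(n)}$.

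Apply the scalar comparison with $y=f(\lambda-\nu)$ and $y'=f^{(n)}(\lambda)$. Integrating against $F_n(\nu)$ and over $\lambda$ gives
$$\operatorname{Ent}(f)-\operatorname{Ent}(f^{(n)})\ge c(\|f\|^2-\|f^{(n)}\|^2)\ge c[f]_n^2\ge c\|f-f^{(n)}\|^2. \tag{12}$$

Let $e(n)=\operatorname{Ent}(nf^{(n)})$, and let $\Pi$ be the projection on the Fourier modes $|j|>n$. Then $(n+1)f^{(n+1)}-nf^{(n)}=f-\Pi f$. Using (11) twice,
$$e(n+1)-e(n)\ge\int(f-\Pi f)\log st(f^{(n)})\ge\operatorname{Ent}(f)-C\|f-f^{(n)}\|^2-\|\Pi f\|\,\|\Pi\log f^{(n)}\|.$$
By the two expressions in (1), $\|\Pi f\|\le[f]_n$ and
$$\|\Pi\log f^{(n)}\|\le[\log f^{(n)}]_n\le B[f^{(n)}]_n\le B[f]_n.$$
Consequently, for $n\ge N/(B^2+B)$,
$$e(n+1)-e(n)\ge\operatorname{Ent}(f)-C\beta^2,\qquad\|f-f^{(n)}\|\le C\beta. \tag{13}$$

*Part 2: the case $\Gamma=0$.* Consider all pieces $Q$ of all segments of $\tau$. Let $I(Q)$ and $k(Q)$ be the segment and the regime containing $Q$. In each regime call one longest piece *main* and the others *minor*. Main pieces have length at least $N/(B^2+B)$. Let $W$ be the total length of the minor pieces.

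In each regime, sum (13) from the length of the main piece up to $N_k-1$, and apply (12) to the minor pieces. This gives
$$\bar R(\tau^0)-\sum_Q\operatorname{Ent}(v_Q)\ge c\sum_{Q\text{ minor}}|Q|\,\|st(v_Q)-st(f_{k(Q)})\|^2-C\beta^2W.$$
Since $v_I=\sum_{Q\subset I}v_Q$, (11) gives
$$\sum_Q\operatorname{Ent}(v_Q)-\bar R(\tau)\ge c\sum_Q|Q|\,\|st(v_Q)-st(v_{I(Q)})\|^2.$$

Suppose $d\ge1$ is attained at $\tau_k^0$. The two pieces $Q,Q'$ meeting there lie in one segment $I$, and each has length at least $\min(d,N/B)\ge d/B$. Apply the triangle inequality along
$$st(f_k),\quad st(v_Q),\quad st(v_I),\quad st(v_{Q'}),\quad st(f_{k+1}).$$
The four distances sum to at least $\delta$. Each either occurs in the two bounds above or, for a main piece, is at most $C\beta$ by (13). Therefore
$$\bar R(\tau^0)-\bar R(\tau)\ge c\delta^2d-C\beta^2(d+W), \tag{14}$$
and this also holds when $d=0$.

*Part 3: general $\Gamma$.* Let $v_I^\circ$ be computed from $\Sigma^\circ$. For $0\le r<1$, the function $v_r=(1-r)v_I^\circ+rv_I$ has integral $\mu_I$, and $c(1-r)\le st(v_r)\le C$. The derivative of $\operatorname{Ent}(v_r)$ is $\int(v_I-v_I^\circ)\log st(v_r)$. Integrating over $r$,
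$$|\operatorname{Ent}(v_I)-\operatorname{Ent}(v_I^\circ)|\le C\sum_{t,u\in I}|\Gamma_{tu}|.$$
Now (14) and (3), with $x=N$, give (i).

For (ii), suppose first that $d\ge N/(2B)$. Then $d\le h\le N\le2Bd$ and $\rho(N)\le\rho(h)$, so (i) suffices. Otherwise $h=d$. Every piece other than the intersection of a segment with the regime of the same index then lies between some $\tau_k$ and $\tau_k^0$. Hence $W\le Kh$, and (3) applies with $x=h$. ∎

Fix $\epsilon$ and the corresponding $\eta$ of Section 5. Draw $\sigma$ uniformly, and then draw a stationary Gaussian process with spectrum (2). Let $\mathbb M_n$ be the law of $n$ consecutive values of this stationary mixture. Let $\Phi_n$ be the standard normal law on $\mathbb R^n$. In the next lemma $C$ depends on $\epsilon$.

**Lemma 6.** *For $n\le2N$, $E_{\Phi_n}(d\mathbb M_n/d\Phi_n)^2\le e^{CN\delta^4}$. For $N/2\le n\le N$ and $1\le h<n$,*
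$$D_{\mathrm{KL}}(\mathbb M_n\,\|\,\Phi_h\otimes\mathbb M_{n-h})\le Ch\delta^4.$$

**Proof.** Let $T(y)$ be the $n\times n$ Toeplitz matrix with symbol $y$. Put $T_\sigma=T(f_\sigma-1)$, so that $\|T_\sigma\|_{op}\le\delta\le1/2$. A Gaussian integration, as in Cai and Ma (2013), gives
$$E_{\Phi_n}\Big(\frac{d\mathbb M_n}{d\Phi_n}\Big)^2=E_{\sigma,\sigma'}\det(\mathrm{Id}-T_\sigma T_{\sigma'})^{-1/2}\le e^{n\delta^4}E_{\sigma,\sigma'}\exp\{\tfrac12\operatorname{tr}(T_\sigma T_{\sigma'})\}.$$
Here $\sigma'$ is an independent copy of $\sigma$, and the inequality comes from the series for the log-determinant.

The matrix $T(\Delta_j)$ is a difference of two positive semidefinite matrices whose traces sum to $n/\ell$. So, given $\sigma'$, we can write $\operatorname{tr}(T_\sigma T_{\sigma'})=\sum_j\sigma_jz_j$ with $|z_j|\le n\delta^2/\ell$. Since $\cosh z\le e^{z^2/2}$, the last expectation is at most $\exp\{n^2\delta^4/(8\ell)\}$. This proves the first claim.

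Put $\mathcal K(n)=D_{\mathrm{KL}}(\mathbb M_n\|\Phi_n)$. By Jensen's inequality, $0\le\mathcal K(n)\le CN\delta^4$ for $n\le2N$. All coordinates have variance 1, so $\mathcal K(n)$ equals $\frac n2\log(2\pi e)$ minus the differential entropy of $\mathbb M_n$. For a stationary process, the conditional entropy of a value given its $n$ predecessors is nonincreasing in $n$. Hence $\mathcal K$ is convex. By stationarity and convexity,
$$D_{\mathrm{KL}}(\mathbb M_n\|\Phi_h\otimes\mathbb M_{n-h})=\mathcal K(n)-\mathcal K(n-h)\le\frac hn\{\mathcal K(2n)-\mathcal K(n)\}\le Ch\delta^4.\qquad∎$$

**Proof of Theorem 1.** Let $\tilde R=R-ER$. Since $\mu_I$ is additive in $I$, Lemma 2 gives, uniformly over partitions with at most $B$ cuts,
$$R(\tau)-R(\tau^0)=\bar R(\tau)-\bar R(\tau^0)+\tilde R(\tau)-\tilde R(\tau^0)+O(1). \tag{15}$$
For small $c_0$, Lemma 5(ii) gives $\bar R(\tau^0)-\bar R(\tau)\ge c\delta^2h(\tau)$ whenever $h(\tau)\ge x$. So if $y\ge x$ and $y\le h(\hat\tau)<2y$, then
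$$c\delta^2y\le C+\max_{h(\tau)\le2y}|\tilde R(\tau)-\tilde R(\tau^0)|.$$
By (9), applied to each segment, the right side has $L^4$ norm at most $C\sqrt y$. By Markov's inequality the event has probability at most $C(y\delta^4)^{-2}$. Sum over $y=2^jx$, $j\ge0$. ∎

**Proof of Theorem 2.** (i) By (15), Lemma 5(i), and (9) with $x=N$, all partitions with at most $K_{\max}$ cuts satisfy
$$R(\tau)-R(\tau^0)\le-c\delta^2d(\tau)+Cc_0C_N+\Upsilon,$$
where $\Upsilon$ does not depend on $\tau$ and $\|\Upsilon\|_4\le C\sqrt N$.

If $L>K$, it follows that $BIC_L-BIC_K\ge(1-Cc_0)C_N-\Upsilon$. If $L<K$, then $d\ge N/(2B)$, and
$$BIC_L-BIC_K\ge(c/c_0-B-Cc_0)C_N-\Upsilon.$$
For small $c_0$ both bounds are at least $C_N/2-\Upsilon$. Markov's inequality proves (i).

(ii) Let $t=\lfloor N/2\rfloor$ and $Z=H((0,t])+H((t,N])-H((0,N])$. Write $E_0$ for expectation under $\Phi_N$. Under $\Phi_N$ each $v_I$ is constant, so Lemmas 2 and 4 give $E_0Z=O(1)$ and $E_0Z^4\le CN^2$.

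Take $\delta=N^{-1/4}$ and a small $\epsilon$ in Lemma 6. Apply Lemma 2 and Lemma 5(i), with the partition that has no cuts, to each component of $\Phi_t\otimes\mathbb M_{N-t}$. Under this mixture, $Z$ has mean at least $cN\delta^2-C\ge c'\sqrt N$ for large $N$. The Cauchy-Schwarz inequality and Lemma 6 then give $E_0Z^2\ge cN$.

By Hölder's inequality, $E_0|Z|\ge(E_0Z^2)^{3/2}/(E_0Z^4)^{1/2}\ge c\sqrt N$. Since $E_0Z=O(1)$, also $E_0Z_+\ge c\sqrt N$. The Paley-Zygmund inequality yields $\Phi_N(Z>c\sqrt N)\ge c$. On this event, $BIC_1<BIC_0$ for large $N$. ∎

**Proof of Theorem 3.** Let $P_u=\Phi_u\otimes\mathbb M_{N-u}$, $t=\lfloor N/2\rfloor$ and $h=\lfloor\min(N/4,\delta^{-4})\rfloor$. By Section 5, $P_t$ and $P_{t+h}$ are mixtures of members of $\mathcal G_N(\delta,\epsilon)$, with change points $t$ and $t+h$. Lemma 6 gives $D_{\mathrm{KL}}(P_t\|P_{t+h})\le C$.

The Bretagnolle-Huber inequality (Tsybakov 2009, Lemma 2.6) states that $P(\mathcal A)+P'(\mathcal A^c)\ge\frac12e^{-D_{\mathrm{KL}}(P\|P')}$ for every event $\mathcal A$. Take $\mathcal A=\{\tilde\tau\ge t+h/2\}$. Then some member of the class has $|\tilde\tau-\tau_1^0|\ge h/2$ with probability at least $e^{-C}/4$. As $h/2\ge\min(N,\delta^{-4})/16$, the first claim follows.

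If $N\delta^4\to0$, Lemma 6 shows that the chi-square divergence of $P_t$ from $\Phi_N$ tends to 0. So does their total variation distance, which proves the second claim. ∎

**Proof of Theorem 4.** *Part 1: white noise.* We use the fixed-$b$ limit of the Bartlett estimator (compare Hashimzade and Vogelsang 2008). Counting the windows that contain a given pair of times gives
$$F_m*|D_I|^2=m^{-1}\sum_{u\in\mathbb Z}|D_{I\cap(u,u+m]}|^2.$$
Take Gaussian white noise, $|I|/N\to x>0$ and $\lambda\notin\{0,\pm\pi\}$. By the invariance principle, $(F_m*|D_I|^2)(\lambda)/|I|$ converges in law to
$$W_x=\frac1{bx}\int_{\mathbb R}|\mathcal Z(J_u)|^2\,du,\qquad J_u=(u,u+b]\cap(0,x],$$
where $\mathcal Z(J)$ is the increment over $J$ of a complex Brownian motion with $E|\mathcal Z(J)|^2=|J|$. All moments are bounded uniformly in $\lambda$, and $S_I/|I|\to1$. Hence
$$EH_m(I)/|I|\to q(x):=E[W_x\log W_x].$$

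The variable $W_x$ is an average of the standard exponentials $|\mathcal Z(J_u)|^2/|J_u|$, with weights $|J_u|/(bx)$. These are not almost surely equal, so strict convexity gives $q(x)<c_*$. For $x<b$, the single exponential $|\mathcal Z((0,x])|^2/x$ has weight $1-x/b$. Thus $q(x)\to c_*$ as $x\to0$. It follows that $q(\kappa/2)>q(\kappa)$ for some $\kappa\in\{1/2,1/4,\ldots\}$.

*Part 2: the model.* Let $\tau^0=\lfloor\kappa N\rfloor$. With standard Gaussian innovations, take $X_t=\xi_t$ for $t\le\tau^0$ and $X_t=\varepsilon(\xi_t+\xi_{t-1}/2)$ afterwards. Here $\varepsilon\in(0,1)$ is fixed, and the constants $C$ below do not depend on it.

For a trigonometric polynomial $D$, put $y=(F_m*|D|^2/N)^{1/2}$, and let $\vartheta(y)=y^2\log y^2$. Then
$$\operatorname{Ent}(F_m*|D|^2)=N\Big\{\int\vartheta(y)-\vartheta(\|y\|)\Big\},\qquad|\vartheta'(y)|\le C(1+y^2).$$
For a second polynomial $D'$, Minkowski's inequality gives $\|y-y'\|\le N^{-1/2}\|D-D'\|$. Hence
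$$|\operatorname{Ent}(F_m*|D|^2)-\operatorname{Ent}(F_m*|D'|^2)|\le C\sqrt N\,\|D-D'\|\Big(1+\frac{\|D^2\|+\|D'^2\|}N\Big). \tag{16}$$
As a process in $\tau$, $D_{(0,\tau]}(\lambda)$ is a sum of two martingales. By Doob's inequality, $\max_I\|D_I^2\|/N$ has bounded moments of every order.

Let $\tau_*=\lfloor\tau^0/2\rfloor$ and
$$Z=R_m(\tau_*)-\max_{|\tau-\tau^0|\le\varepsilon^2N}R_m(\tau).$$
The sum of $X_t^2$ over $t>\tau^0-\varepsilon^2N$ has mean at most $C\varepsilon^2N$ for large $N$. By (16), $Z$ therefore differs by at most $C\varepsilon N$ in $L^1$ from
$$H_m((0,\tau_*])+H_m((\tau_*,\tau^0])-H_m((0,\tau^0]).$$
By Part 1, this has mean $\kappa N\{q(\kappa/2)-q(\kappa)\}+o(N)$. So $EZ\ge cN$ for small $\varepsilon$ and large $N$. Also $EZ^2\le CN^2$, by (16) with $D'=0$.

Thus $P(Z>0)\ge(EZ)^2/EZ^2$ stays bounded away from 0. When $Z>0$, no maximizer lies within $\varepsilon^2N$ of $\tau^0$. The cut $\tau_*$ is admissible under the minimal length $\kappa N/3$, so the conclusion holds under that restriction too. ∎
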